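\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hb}{h_{\textnormal{b}}}
\newcommand{\tc}{\theta_{\textnormal{c}}}
\newcommand{\tfix}{\theta^*_{\epsilon,\textnormal{Fix}}}
\newcommand{\tzl}{\theta_{\textnormal{ZL}}}
\newcommand{\ttl}{\theta_{\textnormal{2L}}}

\begin{document}
\title{Two Cooperating Sensors with Arbitrary Finite Sources: Exact Rates for the Centralized Error Exponent and for Computing a Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks[4]
\sloppy
\maketitle

\begin{abstract}
Two sensors report to a detector that tests against independence, and the second sensor overhears the first. The optimal type-II error exponent is known when the observations form a Markov chain. For arbitrary memoryless sources on finite alphabets, we give a single-letter characterization of the positive rate pairs at which the detector attains the exponent of a centralized test. Under fixed-length coding this region does not depend on the permitted type-I error probability $\epsilon\in(0,1)$. Under variable-length coding it is scaled by exactly $1-\epsilon$. The same formula gives the rate region for computing an arbitrary function in this network, a problem that Ericson and K\"orner posed in 1983 and solved in a special case. At smaller rates the exponent remains open, and we show by an example that the natural single-letter extension of our formula is not optimal there.
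\end{abstract}

\section{Introduction}

A sensor network that has to raise an alarm can rarely afford to send its raw measurements to the decision center. Distributed hypothesis testing \cite{Ahlswede,Han} quantifies what is lost by compressing them. A basic question is how many bits are needed for nothing to be lost, in the sense that the type-II error exponent equals that of a centralized test. Watanabe \cite{Watanabe} studied this question for a single sensor.

We study it for two cooperating sensors. The first observes $X_1^n$ and broadcasts a message. The second observes $X_2^n$, hears this message, and sends its own. The detector hears both and tests whether its observation $Y^n$ is independent of $(X_1^n,X_2^n)$. Zhao and Lai \cite{ZhaoLai} stated a single-letter exponent for this network under maximum-rate constraints. Hamad, Wigger, and Sarkiss \cite{HWS} found a gap in its converse and established the formula under the Markov chain
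\begin{equation}\label{eq:Mc}
X_1\leftrightarrow X_2\leftrightarrow Y.
\end{equation}
Under \eqref{eq:Mc} they also showed that constraining only the expected message lengths multiplies both rates by $(1-\epsilon)^{-1}$, where $\epsilon$ is the permitted type-I error probability. This gain was first found for a single link \cite{SW}, and it also appears in multi-hop networks with Markov sources \cite{Multihop}. The chain \eqref{eq:Mc} is restrictive, since it says that the first sensor knows nothing about $Y$ that the second does not. It typically fails when $Y$ depends on the sum of the two measurements.

In this paper we allow any pmf $P_{X_1X_2Y}$ on finite alphabets. Let $Z=f^*(X_1,X_2)$ be the minimal sufficient statistic of $(X_1,X_2)$ for $Y$. For $\epsilon\in(0,1)$ and positive expected rates, we prove that the optimal exponent satisfies
\begin{IEEEeqnarray}{l}
\theta^*_\epsilon(R_1,R_2)=I(X_1X_2;Y)\nonumber\\
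\qquad\Longleftrightarrow\quad (R_1,R_2)\in(1-\epsilon)\cR(f^*),
\end{IEEEeqnarray}
where $\cR(f^*)$ is a single-letter region with two auxiliary variables of bounded alphabets. Under maximum-rate constraints the same holds without the factor $1-\epsilon$.

We also prove that, for every function $f$, the region $\cR(f)$ is the rate region for computing $f(X_1,X_2)$ at the receiver of this network. This is the successive encoding problem of Ericson and K\"orner \cite{EK}. They gave inner and outer bounds, and a characterization when $X_1$ can be recovered from $X_2$ and $f(X_1,X_2)$. To our knowledge the general case has remained open. The lossy version of the network is due to Kaspi and Berger \cite{KB}. For a related network with a private cooperation link, Sefidgaran and Tchamkerten \cite{ST} solved several special cases. These include partially invertible functions and the cascade \cite{CSE}, in which the receiver does not hear the first message. Removing the overhearing instead gives the general form of the K\"orner--Marton problem \cite{KM}, for which no single-letter solution is known.

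The key step is to regard the function values $Z^n$ as the side information of an eavesdropper. Whatever the two messages determine, the second sensor can compute too. Having computed $Z^n$, it needs about $H(Z^n|\M_1)$ bits to convey it, where $\M_1$ is the first message. The total number of bits is then
\begin{equation}
H(\M_1)+H(Z^n|\M_1)=nH(X_1Z)-H(X_1^n|\M_1Z^n),
\end{equation}
so minimizing the sum-rate amounts to maximizing an equivocation. After this reduction, our single-letterization follows that of secure source coding by Villard and Piantanida \cite[Theorem~3]{VP}. It rests on the Csisz\'ar--K\"orner telescoping identity \cite{CK}, which is also behind the lower bounds of Nair and Wang \cite{NW} for the modulo-sum problem. Our two-layer code is of the kind used in \cite{ST,VP}.

Detection requires two more steps. We show that every nearly centralized test is a list decoder for $Z^n$. We then prove a converse for list decoders with variable lengths and non-vanishing error. Like \cite{HWS}, this last step uses a change of measure \cite{TW} and the blowing-up lemma \cite{Marton}.

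We do not determine the exponent at rates outside the region. Theorem~\ref{thm3} shows that the natural common generalization of our formula and that of \cite{HWS} is not the answer there.

\textit{Notation:} Logarithms are to base $2$. Bit-strings are set in sans serif font, and $\len(\m)$ is the length of $\m$. We write $\hb(\cdot)$ for the binary entropy function and $d_H$ for the Hamming distance. Typicality is defined as in \cite{ElGamal}. In particular, a typical sequence contains no letter of probability zero.

\section{System Model}

Let $P_{X_1X_2Y}$ be any pmf on finite alphabets, from which letters of zero marginal probability have been removed. The triple $(X_1^n,X_2^n,Y^n)$ is
\begin{IEEEeqnarray}{rCl}
\textnormal{under }\mathcal{H}=0&:&\ \textnormal{i.i.d. } P_{X_1X_2Y};\\
\textnormal{under }\mathcal{H}=1&:&\ \textnormal{i.i.d. } P_{X_1X_2}\cdot P_Y.
\end{IEEEeqnarray}
Transmitter~1 sends the bit-string $\M_1=\phi_1^{(n)}(X_1^n)$ to Transmitter~2 and the Receiver. Transmitter~2 then sends $\M_2=\phi_2^{(n)}(X_2^n,\M_1)$ to the Receiver. With $L_i\triangleq\len(\M_i)$, \emph{variable-length coding} refers to the constraints
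\begin{equation}\label{eq:VL}
\mathbb{E}[L_i]\leq nR_i,\qquad i\in\{1,2\},
\end{equation}
and \emph{fixed-length coding} to the constraints
\begin{equation}\label{eq:FL}
L_i\leq nR_i,\qquad i\in\{1,2\}.
\end{equation}
The Receiver forms a guess $\hat{\mathcal{H}}=g^{(n)}(\M_1,\M_2,Y^n)$. Its error probabilities are $\alpha_n\triangleq\Pr[\hat{\mathcal{H}}=1|\mathcal{H}=0]$ and $\beta_n\triangleq\Pr[\hat{\mathcal{H}}=0|\mathcal{H}=1]$.

\begin{definition}
The \emph{optimal error exponent} $\theta^*_\epsilon(R_1,R_2)$ is the supremum of $\liminf_{n\to\infty}\frac1n\log\frac{1}{\beta_n}$ over all sequences of encoding and decision functions that satisfy \eqref{eq:VL} and $\alpha_n\leq\epsilon$ for all large $n$. With \eqref{eq:FL} in place of \eqref{eq:VL}, it is denoted $\tfix(R_1,R_2)$.
\end{definition}

\begin{definition}
Let $f$ be a function on the support of $P_{X_1X_2}$, with range $\mathcal{Z}$, and let $Z_t=f(X_{1,t},X_{2,t})$. A rate pair is \emph{$\epsilon$-achievable for computing $f$} if for all large $n$ there are encoders that satisfy the rate constraints and a function $\hat Z^n$ of $(\M_1,\M_2)$ with $\Pr[\hat Z^n\neq Z^n]\leq\epsilon$.
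\end{definition}

\begin{remark}\label{rem:stat}
For $\epsilon\in(0,1)$, Stein's lemma bounds both optimal exponents by the \emph{centralized exponent}
\begin{equation}
\tc\triangleq I(X_1X_2;Y).
\end{equation}
Define $f^*(x_1,x_2)\triangleq P_{Y|X_1X_2}(\cdot|x_1,x_2)$. For $Z=f^*(X_1,X_2)$ we have $(X_1,X_2)\leftrightarrow Z\leftrightarrow Y$ and $I(Z;Y)=\tc$, and the pmfs $P_{Y|Z}(\cdot|z)$, $z\in\mathcal{Z}$, are distinct.
\end{remark}

\section{Main Results}

Fix $f$ and let $Z=f(X_1,X_2)$. For finite random variables $U,V$ with $(U,V)\leftrightarrow X_1\leftrightarrow X_2$, define
\begin{IEEEeqnarray}{rClrCl}
a&\triangleq& I(UV;X_1|X_2),\quad& b&\triangleq& H(Z|U),\nonumber\\
c&\triangleq& I(U;X_2),& d&\triangleq& H(Z|UVX_2).\label{eq:abcd}
\end{IEEEeqnarray}
Let $\cR(f)$ be the set of pairs $(r_1,r_2)$ for which there exist such $U,V$ with $d=0$ and
\begin{subequations}\label{eq:region}
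\begin{IEEEeqnarray}{rCl}
r_1&\geq& I(UV;X_1|X_2),\\
r_2&\geq& H(Z|U),\\
r_1+r_2&\geq& I(UV;X_1|X_2)+H(Z|U)+I(U;X_2).\IEEEeqnarraynumspace
\end{IEEEeqnarray}
\end{subequations}
In our scheme, both Transmitter~2 and the Receiver decode $U$, whereas only Transmitter~2 decodes $V$.

\begin{thm}\label{thm1}
For every pmf $P_{X_1X_2Y}$ on finite alphabets, every $\epsilon\in(0,1)$, and all $R_1,R_2>0$:
\begin{IEEEeqnarray}{rCl}
\theta^*_\epsilon(R_1,R_2)=\tc&\ \Leftrightarrow\ &(R_1,R_2)\in(1-\epsilon)\cR(f^*),\IEEEeqnarraynumspace\\
\tfix(R_1,R_2)=\tc&\ \Leftrightarrow\ &(R_1,R_2)\in\cR(f^*).
\end{IEEEeqnarray}
\end{thm}

\begin{thm}\label{thm2}
For every pmf $P_{X_1X_2}$ on finite alphabets, every function $f$, and every $\epsilon\in(0,1)$, the closure of the set of rate pairs that are $\epsilon$-achievable for computing $f$ is $(1-\epsilon)\cR(f)$ under variable-length coding and $\cR(f)$ under fixed-length coding. The fixed-length region is also $\cR(f)$ if the error probability must tend to $0$.
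\end{thm}
\begin{IEEEproof}
Section~\ref{sec:ach} gives the coding scheme for both theorems. Section~\ref{sec:conv} gives both converses.
\end{IEEEproof}

\begin{lemma}\label{lem:card}
Fix $f$, $P_{X_2|X_1}$, and any pmf of $X_1$. Every pair $(U,V)$ can be replaced by one with $|\mathcal{U}|\leq|\mathcal{X}_1|+3$ and $|\mathcal{V}|\leq|\mathcal{X}_1|+1$ that has the same values $a,b,c,d$. The region $\cR(f)$ is closed and convex.
\end{lemma}
\begin{IEEEproof}
Apply the support lemma \cite[Appendix~C]{ElGamal} twice. For each $u$, reduce the alphabet of $V$ while preserving $P_{X_1|U=u}$, $H(X_1|VX_2,U=u)$, and $H(Z|VX_2,U=u)$. Then reduce the alphabet of $U$ while preserving the pmf of $X_1$, $H(X_1|UVX_2)$, $H(X_2|U)$, $b$, and $d$. Closedness follows by compactness. Convexity follows by including an independent time-sharing variable in $U$.
\end{IEEEproof}

\subsection{Comparing with the Formula for Markov Sources}

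The expression of \cite{ZhaoLai}, in the form given in \cite{HWS}, is
\begin{equation}\label{eq:ZL}
\tzl(r_1,r_2)\triangleq\max_{\substack{P_{U_1|X_1},\,P_{U_2|U_1X_2}\colon\\ r_1\geq I(U_1;X_1)\\ r_2\geq I(U_2;X_2|U_1)}} I(U_1U_2;Y).
\end{equation}
Under \eqref{eq:Mc} it is the optimal fixed-length exponent. In that case $f^*$ depends only on $x_2$, and $V$ is not needed in \eqref{eq:region}.

\begin{remark}
Without \eqref{eq:Mc}, formula \eqref{eq:ZL} is incorrect, so the gap found in \cite{HWS} cannot be closed. Suppose that $P_{X_1X_2}$ has full support and that the functions $f^*(x_1,\cdot)$, $x_1\in\mathcal{X}_1$, are distinct. If $I(U_1U_2;Y)=\tc$, then $I(X_1X_2;Y|U_1U_2)=0$, so $(U_1,U_2)$ determines $Z$. Hence $H(Z|U_1X_2)=0$, which forces $H(X_1|U_1)=0$. Thus \eqref{eq:ZL} reaches $\tc$ only if $r_1\geq H(X_1)$. By Theorem~\ref{thm1} with $V=X_1$, the rate $r_1=H(X_1|X_2)$ suffices when $r_2$ is large. These assumptions and $I(X_1;X_2)>0$ hold for almost every pmf on given alphabets of size at least two.

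The ratio of the two rates is unbounded. Let $X_1$ be a uniform bit, let $Y$ be an independent Bernoulli-$p$ variable with $p\in(0,1/2)$, and let $X_2=X_1\oplus Y$. Then $r_1=r_2=\hb(p)$ suffices, as also follows from \cite{KM}, whereas \eqref{eq:ZL} requires $r_1\geq1$.
\end{remark}

The next example needs both layers. Let $X_1$ be a uniform bit, and let $B$ be $X_1$ erased with probability $e\in(0,1)$. Let $S$ and $N$ be Bernoulli variables with parameters $\sigma\in(0,1-e]$ and $p\in(0,1/2)$, independent of each other and of $(X_1,B)$. Set
\begin{equation}
X_2=(B,S,N),\qquad Y=Z=\big(S,\,S\cdot(X_1\oplus N)\big).
\end{equation}
The chain \eqref{eq:Mc} fails, and so does the condition of \cite{EK}, because $H(X_1|X_2Z)=e(1-\sigma)>0$. The event that $B$ is erased and $S=1$ shows that $d=0$ forces $H(X_1|UV)=0$, so $a=e$. Write $H(X_1|U)=\hb(t)$ with $t\in[0,1/2]$. Then $c=(1-e)(1-\hb(t))$, and Mrs.~Gerber's lemma \cite{ElGamal} gives
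\begin{equation}
b\geq b(t)\triangleq\hb(\sigma)+\sigma\hb\big(p(1-t)+t(1-p)\big),
\end{equation}
with equality for a binary symmetric channel from $X_1$ to $U$. Therefore $\cR(f^*)$ is the union over $t\in[0,1/2]$ of the sets
\begin{IEEEeqnarray}{c}
r_1\geq e,\qquad r_2\geq b(t),\nonumber\\
r_1+r_2\geq 1-(1-e)\hb(t)+b(t).
\end{IEEEeqnarray}
As a function of $\hb(t)$, the quantity $b(t)$ is increasing and strictly convex, with slope at most $\sigma\leq1-e$. Every $t$ therefore contributes a boundary point, and time-sharing between $U=X_1$ and constant $U$ is strictly suboptimal.

\subsection{Below the Centralized Exponent}

At smaller rates, it is natural to let Transmitter~2 send a lossy description $W$ of what it knows. Define $\ttl(r_1,r_2)$ as the supremum of $I(UW;Y)$ over all $P_{UV|X_1}$ and $P_{W|UVX_2}$ on finite alphabets such that
\begin{IEEEeqnarray}{c}
r_1\geq a,\qquad r_2\geq I(W;VX_2|U),\nonumber\\
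r_1+r_2\geq a+c+I(W;VX_2|U).\label{eq:2L}
\end{IEEEeqnarray}
Taking $V$ constant shows that $\ttl\geq\tzl$. Taking $W=Z$ shows that $\ttl=\tc$ on $\cR(f^*)$. Nevertheless, this expression can be exceeded.

\begin{thm}\label{thm3}
There are a finite source with ternary $X_1$ and rates $r_1,r_2>0$ such that, for every $\epsilon\in(0,1)$, both $\tfix(r_1,r_2)$ and $\theta^*_\epsilon\big((1-\epsilon)r_1,(1-\epsilon)r_2\big)$ are strictly larger than $\ttl(r_1,r_2)$.
\end{thm}
\begin{IEEEproof}
See Section~\ref{sec:thm3}.
\end{IEEEproof}

\section{Achievability Proof}\label{sec:ach}

Fix any function $f$, a pair $(r_1,r_2)\in\cR(f)$ with its auxiliary variables $U,V$, and $\delta\in(0,\epsilon/2)$. Since $d=0$, there is a function $\chi$ with $Z=\chi(U,V,X_2)$ almost surely.

We first quantize blocks of length $k$. Take a superposition codebook $\{u^k(i),v^k(i,j)\}$ with rates slightly above $I(U;X_1)$ for $i$ and $I(V;X_1|U)$ for $j$. Let $(\hat U,\hat V)$ be the first pair $(i,j)$ whose codewords are jointly typical with $X_1^k$. If there is none, let $(\hat U,\hat V)=(0,X_1^k)$. By the covering lemma and the conditional typicality lemma \cite{ElGamal}, the codebooks can be chosen so that, with probability tending to $1$ as $k\to\infty$, a pair is found and its codewords are jointly typical with $(X_1^k,X_2^k)$.

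Whenever a pair is found, each triple $(u_t,v_t,X_{1,t})$ has positive probability under $P_{UVX_1}$. By the Markov chain $(U,V)\leftrightarrow X_1\leftrightarrow X_2$, it follows that $Z_t=\chi(u_t,v_t,X_{2,t})$ almost surely. Hence $Z^k$ is in all cases a function of $(\hat U,\hat V,X_2^k)$.

Choose the rate margins and typicality parameters small and then $k$ large. Counting codewords and conditionally typical sequences gives
\begin{IEEEeqnarray}{rCl}
H(\hat U)&\leq&k\big(I(U;X_1)+\delta\big),\nonumber\\
H(\hat U\hat V)&\leq&k\big(I(UV;X_1)+\delta\big),\nonumber\\
H(X_2^k|\hat U\hat V)&\leq&k\big(H(X_2|UV)+\delta\big),\nonumber\\
H(X_1^k|\hat UX_2^k)&\leq&k\big(H(X_1|UX_2)+\delta\big),\nonumber\\
\hat b\triangleq H(Z^k|\hat U)&\leq&k(b+\delta),
\end{IEEEeqnarray}
because the atypical event contributes $o(k)$ to each entropy. Since $\hat U$ is a function of $X_1^k$, we obtain
\begin{IEEEeqnarray}{rCl}
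\hat a&\triangleq& H(\hat U\hat V|X_2^k)\nonumber\\
&=&H(\hat U\hat V)-I(\hat U\hat V;X_2^k)\leq k(a+2\delta),\\
\hat c&\triangleq& I(\hat U;X_2^k)\nonumber\\
&=&H(\hat U)-I(\hat U;X_1^k|X_2^k)\leq k(c+2\delta).
\end{IEEEeqnarray}
Set $s\triangleq\min\{\hat c,\,k(r_1+2\delta)-\hat a\}$. By \eqref{eq:region}, we have $s\geq0$ and
\begin{equation}\label{eq:split}
\hat a+s\leq k(r_1+2\delta),\quad \hat b+\hat c-s\leq k(r_2+3\delta).
\end{equation}

Now fix $k$ and quantize $m=\lfloor n/k\rfloor$ blocks separately. This yields i.i.d.\ sequences $\hat U^m$ and $\hat V^m$. The fewer than $k$ remaining samples are sent uncoded. All binnings below are independent and uniformly random, and their rates are in bits per block.

\noindent\underline{Transmitter 1}: It sends a bin index of $\hat U^m$ at rate $H(\hat U|X_2^k)+s+\delta$ and a bin index of $\hat V^m$ at rate $H(\hat V|\hat UX_2^k)+\delta$.

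\noindent\underline{Transmitter 2}: Using $X_2^n$, it decodes $\hat U^m$ and then $\hat V^m$, and computes $Z^{mk}$. It sends a second bin index of $\hat U^m$ at rate $\hat c-s$ and a bin index of $Z^{mk}$ at rate $\hat b+\delta$.

\noindent\underline{Receiver}: It decodes $\hat U^m$ from its two bin indices, whose total rate is $H(\hat U)+\delta$. With $\hat U^m$ as side information it then forms the estimate $\hat Z^n\in\mathcal{Z}^n$. In the testing problem, it declares $\hat{\mathcal{H}}=0$ if and only if
\begin{equation}\label{eq:test}
P_{Y|Z}^n(Y^n|\hat Z^n)\geq 2^{n(I(Z;Y)-\delta)}P_Y^n(Y^n).
\end{equation}

For variable-length coding we add the device of \cite{SW,HWS}. Choose $\mathcal{S}_n\subseteq\mathcal{X}_1^n$ with probability between $\epsilon-2\delta$ and $\epsilon-\delta$, which is possible for large $n$.\footnote{If $X_1$ is constant, Transmitter~1 sends nothing and Transmitter~2 uses such a subset of $\mathcal{X}_2^n$. If both observations are constant, no communication is needed.} If $X_1^n\in\mathcal{S}_n$, Transmitter~1 sends the empty string. Transmitter~2 then does the same, and the Receiver outputs an arbitrary $\hat Z^n$ and declares $\hat{\mathcal{H}}=1$.

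\subsection{Analysis}

In each of the four decoding steps, the binning rate exceeds the relevant conditional entropy. By the Slepian--Wolf random binning argument \cite{ElGamal}, some choice of binnings gives $\Pr[\hat Z^n\neq Z^n]\to0$ in the fixed-length scheme. By \eqref{eq:split}, $L_i\leq n(r_i+5\delta)$ for large $n$. The variable-length scheme therefore has error probability at most $\epsilon$ for large $n$, and
\begin{equation}
\mathbb{E}[L_i]\leq n(1-\epsilon+2\delta)(r_i+5\delta).
\end{equation}
Letting $\delta\to0$ proves the direct part of Theorem~\ref{thm2}.

Under $\mathcal{H}=0$, the true sequence $Z^n$ satisfies \eqref{eq:test} with probability tending to $1$. Hence $\alpha_n\leq\epsilon$ for large $n$ in both schemes. Under $\mathcal{H}=1$, $Y^n$ is independent of the messages. Summing \eqref{eq:test} over the accepted $y^n$ for each fixed message pair gives
\begin{equation}
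\beta_n\leq2^{-n(I(Z;Y)-\delta)}.
\end{equation}

Thus $\theta^*_\epsilon(R_1,R_2)\geq I(Z;Y)$ whenever $R_i>(1-\epsilon)r_i$ for both $i$. Suppose only that $R_i\geq(1-\epsilon)r_i$ and $R_i>0$. Applying the scheme to the first $\lfloor(1-\nu)n\rfloor$ samples makes both inequalities strict and gives the exponent $(1-\nu)I(Z;Y)$. Let $\nu\to0$, and argue in the same way for fixed lengths. For every $f$ and all $R_1,R_2>0$, we conclude that
\begin{subequations}\label{eq:ach}
\begin{IEEEeqnarray}{rCll}
\theta^*_\epsilon(R_1,R_2)&\geq& I(Z;Y)\quad&\textnormal{on }(1-\epsilon)\cR(f),\IEEEeqnarraynumspace\\
\tfix(R_1,R_2)&\geq& I(Z;Y)&\textnormal{on }\cR(f).
\end{IEEEeqnarray}
\end{subequations}
The choice $f=f^*$ proves the direct part of Theorem~\ref{thm1}.\hfill$\blacksquare$

\section{Converse Proof to Theorems~\ref{thm1} and~\ref{thm2}}\label{sec:conv}

A \emph{$\gamma$-list code} for $f$ is a sequence of encoders together with lists $\Lambda(\m_1,\m_2)\subseteq\mathcal{Z}^n$, of size at most $2^{n\gamma}$ for large $n$, such that
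\begin{equation}\label{eq:list}
\liminf_{n\to\infty}\Pr[Z^n\in\Lambda(\M_1,\M_2)]\geq1-\epsilon.
\end{equation}
A sequence of codes that compute $f$ with error at most $\epsilon$ is a $\gamma$-list code for every $\gamma>0$. We first show that nearly centralized tests also give list codes. We then bound the rates of list codes.

\subsection{From Tests to Lists}

\begin{lemma}\label{lem:list}
For every $\gamma>0$ there is an $\eta>0$ with the following property. If a sequence of tests has $\alpha_n\leq\epsilon$ and $\beta_n\leq2^{-n(\tc-2\eta)}$ for all large $n$, then its encoders are those of a $\gamma$-list code for $f^*$.
\end{lemma}
\begin{IEEEproof}
By Remark~\ref{rem:stat}, there is a $\kappa\in(0,1)$ with
\begin{equation}\label{eq:bhat}
\sum_y\sqrt{P_{Y|Z}(y|z)P_{Y|Z}(y|z')}\leq\kappa\quad\textnormal{for all }z\neq z'.
\end{equation}
Choose $\delta\in(0,1/2)$ and then $\eta>0$ such that
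\begin{equation}\label{eq:choice}
\hb(\delta)+\delta\log|\mathcal{Z}|\leq\frac\gamma2,\quad 5\eta<\min\Big\{\frac\gamma2,\,\delta\log\frac1\kappa\Big\}.
\end{equation}

Write $\M=(\M_1,\M_2)$, and let $\mathcal{A}(\m)$ be the set of $y^n$ for which the Receiver declares $\hat{\mathcal{H}}=0$ given $\M=\m$. The law of $\M$ is the same under both hypotheses, and $\beta_n=\mathbb{E}[P_Y^n(\mathcal{A}(\M))]$. Call $\m$ \emph{regular} if
\begin{equation}\label{eq:regular}
P_Y^n(\mathcal{A}(\m))\leq2^{-n(\tc-3\eta)}.
\end{equation}
By Markov's inequality, $\M$ is regular with probability at least $1-2^{-n\eta}$. Define
\begin{equation}
\mathcal{J}(z^n)\triangleq\big\{y^n\colon P^n_{Y|Z}(y^n|z^n)\leq2^{n(\tc+\eta)}P_Y^n(y^n)\big\}.
\end{equation}
For regular $\m$, let
\begin{equation}
\Lambda(\m)\triangleq\big\{z^n\colon P^n_{Y|Z}\big(\mathcal{A}(\m)\cap\mathcal{J}(z^n)\big|z^n\big)\geq1/n\big\},
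\end{equation}
and let $\Lambda(\m)$ be empty otherwise. Under $\mathcal{H}=0$ we have $\M\leftrightarrow Z^n\leftrightarrow Y^n$, and therefore
\begin{IEEEeqnarray}{rCl}
1-\epsilon&\leq&\Pr[Y^n\in\mathcal{A}(\M)]\nonumber\\
&\leq&\Pr[Z^n\in\Lambda(\M)]+1/n+2^{-n\eta}\nonumber\\
&&+\Pr[Y^n\notin\mathcal{J}(Z^n)].
\end{IEEEeqnarray}
The last term vanishes by the law of large numbers, which proves \eqref{eq:list}.

It remains to bound the list sizes. Let $K=\lceil2^{5n\eta}\rceil$, and suppose that some $\Lambda(\m)$ contains $K$ words $z^n(1),\ldots,z^n(K)$ with pairwise distances larger than $\delta n$. Let $\mathcal{C}_j$ be the set of $y^n$ that are strictly more likely given $z^n(j)$ than given any of the other $K-1$ words. These sets are disjoint. The Bhattacharyya bound, \eqref{eq:bhat}, and \eqref{eq:choice} give, for large $n$,
\begin{equation}
P^n_{Y|Z}\big(\mathcal{Y}^n\setminus\mathcal{C}_j\big|z^n(j)\big)\leq K\kappa^{\delta n}\leq\frac1{2n}.
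\end{equation}
By the definitions of $\Lambda(\m)$ and $\mathcal{J}$, it follows that
\begin{IEEEeqnarray}{rCl}
P_Y^n(\mathcal{A}(\m))&\geq&\sum_{j=1}^KP_Y^n\big(\mathcal{A}(\m)\cap\mathcal{J}(z^n(j))\cap\mathcal{C}_j\big)\nonumber\\
&\geq&\frac{K}{2n}2^{-n(\tc+\eta)}\geq\frac{1}{2n}2^{-n(\tc-4\eta)}.
\end{IEEEeqnarray}
This contradicts \eqref{eq:regular} for all $n$ above a threshold that does not depend on $\m$. Hence a maximal subset of $\Lambda(\m)$ with pairwise distances larger than $\delta n$ has at most $2^{5n\eta}$ elements. The Hamming balls of radius $\delta n$ around these elements cover $\Lambda(\m)$. By \eqref{eq:choice}, each ball has at most $2^{n\gamma/2}$ elements, and $|\Lambda(\m)|\leq2^{n\gamma}$.
\end{IEEEproof}

\subsection{Single-Letter Bounds under a Change of Measure}

From now on $f$ is arbitrary. In the next lemma, $\tilde X_1^n$ need not be i.i.d.

\begin{lemma}\label{lem:single}
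For every $\tau>0$ there is a $\gamma\in(0,\tau]$ with the following property. Let $n\geq1$, let $\tilde X_1^n$ be a random sequence in $\mathcal{X}_1^n$, and let $\tilde\M$ be a function of it. Let $\tilde X_2^n$ be the output of the memoryless channel $P_{X_2|X_1}$ with input $\tilde X_1^n$, and let $\tilde Z_t=f(\tilde X_{1,t},\tilde X_{2,t})$. If
\begin{equation}\label{eq:hyp}
D(P_{\tilde X_1^n}\|P_{X_1}^n)\leq2n\gamma,\quad H(\tilde Z^n|\tilde\M\tilde X_2^n)\leq2n\gamma,
\end{equation}
then
\begin{equation}\label{eq:concl}
\Big(\tfrac1nH(\tilde\M)+\tau,\ \tfrac1nH(\tilde Z^n|\tilde\M)+\tau\Big)\in\cR(f).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Set $(\tilde X_1,\tilde X_2,\tilde Z)\triangleq(\tilde X_{1,T},\tilde X_{2,T},\tilde Z_T)$ and
\begin{equation}
U\triangleq\big(\tilde\M,\tilde Z^{T-1},\tilde X_{2,T+1}^n,T\big),\qquad V\triangleq\tilde X_2^{T-1}.
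\end{equation}
Given $T=t$, the pair $(U,V)$ is a function of $\tilde X_1^n$ and of the channel outputs at times other than $t$. Hence $(U,V)\leftrightarrow\tilde X_1\leftrightarrow\tilde X_2$ holds exactly, and $P_{\tilde X_2|\tilde X_1}=P_{X_2|X_1}$. Let $\tilde a,\tilde b,\tilde c,\tilde d$ be the quantities \eqref{eq:abcd} for these variables.

We have the decomposition
\begin{IEEEeqnarray}{rCl}
D(P_{\tilde X_1^n}\|P_{X_1}^n)&=&\big[nH(\tilde X_1)-H(\tilde X_1^n)\big]\nonumber\\
&&+\,nD(P_{\tilde X_1}\|P_{X_1}),
\end{IEEEeqnarray}
in which both terms are nonnegative. Also $H(\tilde X_2^n|\tilde X_1^n)=nH(\tilde X_2|\tilde X_1)$. So \eqref{eq:hyp} implies
\begin{IEEEeqnarray}{rCl}
D(P_{\tilde X_1}\|P_{X_1})&\leq&2\gamma,\label{eq:marg}\\
H(\tilde X_1^n\tilde X_2^n)&\geq& n\big(H(\tilde X_1\tilde X_2)-2\gamma\big).\label{eq:joint}
\end{IEEEeqnarray}
The chain rule gives
\begin{IEEEeqnarray}{rCl}
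n\tilde d&=&\sum_{t=1}^nH(\tilde Z_t|\tilde\M\tilde Z^{t-1}\tilde X_2^n)\leq2n\gamma,\label{eq:d}\\
n\tilde b&\leq&\sum_{t=1}^nH(\tilde Z_t|\tilde\M\tilde Z^{t-1})=H(\tilde Z^n|\tilde\M).\label{eq:b}
\end{IEEEeqnarray}
Since $\tilde Z^{t-1}$ is a function of $(\tilde X_1^{t-1},\tilde X_2^{t-1})$,
\begin{IEEEeqnarray}{rCl}
H(\tilde X_1^n|\tilde\M\tilde X_2^n)&=&\sum_{t=1}^nH(\tilde X_{1,t}|\tilde\M\tilde X_1^{t-1}\tilde X_2^n)\nonumber\\
&\leq&\sum_{t=1}^nH(\tilde X_{1,t}|\tilde\M\tilde Z^{t-1}\tilde X_2^n)\nonumber\\
&=&nH(\tilde X_1|UV\tilde X_2).\label{eq:x1}
\end{IEEEeqnarray}
Because $\tilde\M$ is a function of $\tilde X_1^n$, inequalities \eqref{eq:joint} and \eqref{eq:x1} yield
\begin{IEEEeqnarray}{rCl}
H(\tilde\M)&=&H(\tilde X_1^n\tilde X_2^n)-H(\tilde X_1^n|\tilde\M\tilde X_2^n)-H(\tilde X_2^n|\tilde\M)\nonumber\\
&\geq&n\big(\tilde a-2\gamma+H(\tilde X_2)\big)-H(\tilde X_2^n|\tilde\M).\label{eq:M}
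\end{IEEEeqnarray}
We use \eqref{eq:M} twice. First, $H(\tilde X_2^n|\tilde\M)\leq nH(\tilde X_2)$ gives
\begin{equation}\label{eq:a}
H(\tilde\M)\geq n(\tilde a-2\gamma).
\end{equation}
Second, by telescoping,
\begin{IEEEeqnarray}{rCl}
\IEEEeqnarraymulticol{3}{l}{H(\tilde X_2^n|\tilde\M)-H(\tilde Z^n|\tilde\M)}\nonumber\\
\quad&=&\sum_{t=1}^n\big[H(\tilde Z^{t-1}\tilde X_{2,t}^n|\tilde\M)-H(\tilde Z^{t}\tilde X_{2,t+1}^n|\tilde\M)\big]\nonumber\\
&=&n\big[H(\tilde X_2|U)-H(\tilde Z|U)\big].
\end{IEEEeqnarray}
Inserting this into \eqref{eq:M} gives
\begin{equation}\label{eq:sum}
H(\tilde\M)+H(\tilde Z^n|\tilde\M)\geq n(\tilde a+\tilde b+\tilde c-2\gamma).
\end{equation}

Suppose that the lemma fails for some $\tau$. Then there is a sequence of instances with $\gamma\to0$ that satisfy \eqref{eq:hyp} and violate \eqref{eq:concl}. Reduce the alphabets of $U$ and $V$ by Lemma~\ref{lem:card}, and pass to a subsequence along which $P_{UV\tilde X_1}$ converges. By \eqref{eq:marg} and \eqref{eq:d}, the limit has marginal $P_{X_1}$ and satisfies $d=0$. By \eqref{eq:b}, \eqref{eq:a}, \eqref{eq:sum}, and continuity, the pairs in \eqref{eq:concl} eventually satisfy \eqref{eq:region} for this limit. This is a contradiction.
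\end{IEEEproof}

\subsection{Conditioning on the Message Lengths}

Fix $\tau>0$, take $\gamma$ from Lemma~\ref{lem:single}, and consider a $\gamma$-list code that satisfies \eqref{eq:VL}. Define the event
\begin{equation}
\mathcal{E}\triangleq\{Z^n\in\Lambda(\M_1,\M_2),\ L_1\leq n^2,\ L_2\leq n^2\}.
\end{equation}
By \eqref{eq:list} and Markov's inequality, $\Pr[\mathcal{E}]\geq1-\epsilon-o(1)$. Let $q(x_1^n)\triangleq\Pr[\mathcal{E}|X_1^n=x_1^n]$. For each $x_1^n$ with $q(x_1^n)\geq1/n$, define two integers in $\{0,\ldots,n^2\}$:
\begin{IEEEeqnarray}{rCl}
\ell_1(x_1^n)&\triangleq&\len\big(\phi_1^{(n)}(x_1^n)\big),\\
\ell_2(x_1^n)&\triangleq&\min\big\{\ell\colon\Pr[\mathcal{E},L_2\leq\ell|X_1^n=x_1^n]\geq\tfrac1n\big\}.\IEEEeqnarraynumspace\label{eq:l2}
\end{IEEEeqnarray}
Partition these sequences into classes according to $(\ell_1,\ell_2)$. Retain the classes of probability at least $n^{-5}$. The other classes have total probability at most $(n^2+1)^2n^{-5}=o(1)$.

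We claim that for all large $n$, every retained class satisfies
\begin{equation}\label{eq:class}
\Big(\frac{\ell_1}{n}+3\tau,\ \frac{\ell_2}{n}+3\tau\Big)\in\cR(f).
\end{equation}
Fix a retained class $\mathcal{D}$. Let $\tilde X_1^n$ have the law of $X_1^n$ conditioned on $\mathcal{D}$, let $\tilde\M=\phi_1^{(n)}(\tilde X_1^n)$, and define $\tilde X_2^n$ and $\tilde Z^n$ as in Lemma~\ref{lem:single}. Then
\begin{equation}\label{eq:easy}
D(P_{\tilde X_1^n}\|P_{X_1}^n)\leq5\log n,\qquad H(\tilde\M)\leq\ell_1.
\end{equation}

For $x_1^n\in\mathcal{D}$, let $\mathcal{G}(x_1^n)$ be the set of $x_2^n$ of positive conditional probability for which $\mathcal{E}$ holds and $L_2\leq\ell_2$. By \eqref{eq:l2}, it has probability at least $1/n$ under the product measure $P^n_{X_2|X_1}(\cdot|x_1^n)$. The blowing-up lemma \cite{Marton} states that for any product measure $Q$, any set $\mathcal{G}$ with $Q(\mathcal{G})>0$, and any $\rho\geq\rho_0\triangleq\sqrt{(n/2)\ln(1/Q(\mathcal{G}))}$,
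\begin{equation}
Q\{x^n\colon d_H(x^n,\mathcal{G})>\rho\}\leq \exp\big(-2(\rho-\rho_0)^2/n\big).
\end{equation}
Take $\rho=n^{2/3}$. Except on an event of probability at most $\zeta_n$, where $\zeta_n\to0$ depends only on $n$, there is a sequence $\bar X_2^n\in\mathcal{G}(\tilde X_1^n)$ within distance $n^{2/3}$ of $\tilde X_2^n$. Choose the lexicographically first one.

Define a correction variable $J$ as follows. If $\bar X_2^n$ exists, $J$ is the set of triples $(t,\bar X_{2,t},\tilde Z_t)$ over all $t$ with $\bar X_{2,t}\neq\tilde X_{2,t}$. Otherwise, $J$ consists of a failure flag and $\tilde Z^n$. Then
\begin{IEEEeqnarray}{rCl}
H(J)&\leq&1+n^{2/3}\log\big(n|\mathcal{X}_2||\mathcal{Z}|+1\big)+\zeta_nn\log|\mathcal{Z}|\nonumber\\
&=&o(n),
\end{IEEEeqnarray}
uniformly over the classes.

If there is no failure, let $\bar Z_t=f(\tilde X_{1,t},\bar X_{2,t})$ and $\bar\M=\phi_2^{(n)}(\bar X_2^n,\tilde\M)$. By the definition of $\mathcal{G}$, we have $\bar Z^n\in\Lambda(\tilde\M,\bar\M)$ and $\len(\bar\M)\leq\ell_2$. The pair $(\bar Z^n,J)$ determines $\tilde Z^n$. Hence, given $(\tilde\M,J)$, the sequence $\tilde Z^n$ takes at most $2^{\ell_2+1}2^{n\gamma}$ values. If $\tilde X_2^n$ is also given, then $\bar X_2^n$ and $\bar\M$ are determined, and at most $2^{n\gamma}$ values remain. In case of failure, $J$ alone determines $\tilde Z^n$. Consequently, for large $n$,
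\begin{IEEEeqnarray}{rCl}
H(\tilde Z^n|\tilde\M)&\leq&\ell_2+1+n\gamma+H(J)\leq\ell_2+2n\gamma,\IEEEeqnarraynumspace\label{eq:z1}\\
H(\tilde Z^n|\tilde\M\tilde X_2^n)&\leq&n\gamma+H(J)\leq2n\gamma.\label{eq:z2}
\end{IEEEeqnarray}
By \eqref{eq:easy} and \eqref{eq:z2}, Lemma~\ref{lem:single} applies. Increasing a coordinate preserves membership in $\cR(f)$. So \eqref{eq:concl}, \eqref{eq:easy}, \eqref{eq:z1}, and $\gamma\leq\tau$ prove \eqref{eq:class}.

\subsection{The Limits $n\to\infty$ and $\tau\to0$}

Give each $x_1^n$ in a retained class the nonnegative weight
\begin{equation}
w(x_1^n)\triangleq P_{X_1}^n(x_1^n)\big(q(x_1^n)-1/n\big).
\end{equation}
The total weight $w_n$ satisfies
\begin{equation}
w_n\geq\Pr[\mathcal{E}]-1/n-o(1)\geq1-\epsilon-o(1).
\end{equation}
By the minimality in \eqref{eq:l2},
\begin{equation}
\Pr[L_2\geq\ell_2(x_1^n)|X_1^n=x_1^n]\geq q(x_1^n)-1/n.
\end{equation}
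The same bound for $L_1$ and $\ell_1$ is trivial. Thus
\begin{equation}
nR_i\geq\mathbb{E}[L_i]\geq\sum_{x_1^n}w(x_1^n)\ell_i(x_1^n),\quad i\in\{1,2\},
\end{equation}
where the sum runs over the retained classes. Averaging \eqref{eq:class} with the weights $w(x_1^n)/w_n$ and using the convexity of $\cR(f)$, we get
\begin{equation}
\Big(\frac{R_1}{w_n}+3\tau,\ \frac{R_2}{w_n}+3\tau\Big)\in\cR(f).
\end{equation}
Since $\cR(f)$ is closed, letting $n\to\infty$ gives
\begin{equation}\label{eq:finalVL}
\Big(\frac{R_1}{1-\epsilon}+3\tau,\ \frac{R_2}{1-\epsilon}+3\tau\Big)\in\cR(f).
\end{equation}
If the code satisfies the stronger constraints \eqref{eq:FL}, then $\ell_i\leq nR_i$ in every class. At least one class is retained because $w_n>0$, so \eqref{eq:class} gives
\begin{equation}\label{eq:finalFL}
(R_1+3\tau,\ R_2+3\tau)\in\cR(f).
\end{equation}

If $(R_1,R_2)$ is $\epsilon$-achievable for computing $f$, then $\gamma$-list codes with these rates exist for every $\gamma>0$. By Lemma~\ref{lem:list}, the same holds for $f^*$ if the optimal exponent at $(R_1,R_2)$ equals $\tc$. In both cases $\tau$ can be taken arbitrarily small in \eqref{eq:finalVL} or \eqref{eq:finalFL}. This proves both converses.\hfill$\blacksquare$

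\section{Proof of Theorem~\ref{thm3}}\label{sec:thm3}

Let $X_1$ be uniform on $\mathbb{Z}_3$, let $N$ and $N'$ be uniform on $\{1,2\}$, and let $S$ be uniform on $\{0,1\}$, all independent. With addition modulo $3$, set
\begin{equation}
B=X_1+N,\quad X_2=(B,S),\quad Y=(N,S,G),
\end{equation}
where $G=X_1+N'$ if $S=1$, and $G$ is an erasure symbol if $S=0$. Let $\lambda\triangleq I(X_1;B)=\log(3/2)$.

\subsection{Upper Bounding the Single-Letter Expression}

Take any $U,V,W$ as in \eqref{eq:2L}. Here $a=I(UV;X_1|B)$ and $c=I(U;B)$. The pair $(U,X_1)$ is independent of $(N,S)$, and $(U,X_1+N')$ has the same law as $(U,B)$. Hence
\begin{equation}\label{eq:dec}
I(UW;Y)=I(W;NS|U)+\frac c2+I(W;G|UNS).
\end{equation}
Any two rows of the channel from $X_1$ to $X_1+N'$ are at total variation distance $1/2$. A channel contracts relative entropy by at least the factor given by the largest such distance \cite{Cohen}. Since $W\leftrightarrow X_1\leftrightarrow G$ holds given $(U,N,S)$, we get
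\begin{equation}\label{eq:sdpi}
2I(W;G|UNS)\leq I(W;X_1|UNS).
\end{equation}
Moreover, $N$ is independent of $B$, and given $B$ it is in one-to-one correspondence with $X_1$. Data processing then gives
\begin{IEEEeqnarray}{rCl}
I(W;NS|U)&\leq&I(UVBS;NS)\nonumber\\
&=&1+I(UV;N|B)=1+a.\label{eq:dp}
\end{IEEEeqnarray}
Double \eqref{eq:dec}, apply \eqref{eq:sdpi}, and apply \eqref{eq:dp} to one of the two copies of $I(W;NS|U)$. This yields
\begin{IEEEeqnarray}{rCl}
2I(UW;Y)&\leq&1+a+c+I(W;X_1NS|U)\nonumber\\
&\leq&1+a+c+I(W;VX_2|U).
\end{IEEEeqnarray}
Therefore, for all $r_1,r_2$,
\begin{equation}\label{eq:ub}
2\ttl(r_1,r_2)\leq1+r_1+r_2.
\end{equation}

\subsection{A Better Block Scheme}

The idea is that Transmitter~2 completes the description of a block of $X_1$ only if most of the flags $S_t$ in that block equal $1$.

Let $k$ be odd, and let $U=\psi(X_1^k)$ for a map $\psi\colon\mathbb{Z}_3^k\to\{0,1\}^k$. Given $B^k$, the sequence $X_1^k$ is uniform on $2^k$ values. For a uniformly random $\psi$, the conditional collision probability of $U$ given $B^k$ therefore has mean at most $2\cdot2^{-k}$. Entropy is at least the negative logarithm of the collision probability. So by Jensen's inequality, some $\psi$ satisfies $H(U|B^k)\geq k-1$. For this $\psi$,
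\begin{equation}\label{eq:hash}
I(U;B^k)\leq1,\qquad H(X_1^k|U)\leq k\lambda+1.
\end{equation}

Let $F=\sum_{t=1}^kS_t$. Define $Z=(N^k,S^k,X_1^k)$ if $F>k/2$, and $Z=(N^k,S^k)$ otherwise. This is a function of $(X_1^k,X_2^k)$. Treat blocks of length $k$ as letters, and use the auxiliary variables $U$ and $V=X_1^k$. Then $d=0$, and by \eqref{eq:hash},
\begin{equation}
a=k,\qquad c\leq1,\qquad b\leq2k+\frac{k\lambda+1}{2}.
\end{equation}
Set $r_1=(a+c)/k$ and $r_2=b/k$, which are positive. By \eqref{eq:ach}, both exponents in the theorem are at least
\begin{equation}
\theta\triangleq\frac1kI(Z;Y^k)=2+\frac\lambda k\,\mathbb{E}\big[F\cdot\mathbf{1}\{F>k/2\}\big].
\end{equation}
The symmetry of $F$ about $k/2$ gives $2\mathbb{E}[F\cdot\mathbf{1}\{F>k/2\}]=k/2+\mathbb{E}|F-k/2|$. Hence
\begin{equation}
2\theta-(1+r_1+r_2)\geq\frac1k\Big(\lambda\,\mathbb{E}\big|F-k/2\big|-\frac32\Big).
\end{equation}
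By the central limit theorem, $\mathbb{E}|F-k/2|\to\infty$ as $k\to\infty$. The right-hand side is thus positive for a sufficiently large odd $k$, and \eqref{eq:ub} gives $\theta>\ttl(r_1,r_2)$.\hfill$\blacksquare$

\end{document}
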